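# Rates of Convergence for Private Large-scale Nearest Neighbor Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The big Nearest Neighbor (bigNN) classifier of Qiao, Duan and Cheng releases votes instead of data, partly for the sake of privacy. We ask how many predictions can be released under differential privacy before accuracy must suffer. Under the $(\alpha,L)$-smoothness and $\beta$-margin conditions used for bigNN, we determine the minimax regret of answering $T$ random queries from $N$ private observations, for every $T$ and up to logarithmic factors. The answer is not monotone in $T$. If $\alpha(4+\beta)\ge1$, the non-private rate is always attainable. Otherwise it is lost precisely in the window $N^{\alpha(4+\beta)/(2\alpha+1)}<T<N^{1/(2\alpha+1)}$, so a moderate number of queries is polynomially harder than a very large number. A private version of the denoised bigNN classifier attains the minimax rate. The lower bound follows from an inequality showing that an accurate private predictor must have large classification instability.

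## 1 Introduction

This article concerns nearest neighbor (NN) prediction from a large confidential data set. The bigNN classifier [1] splits the data, runs an NN rule on each part, and takes a majority vote. In a general metric space, its regret and its classification instability (CIS) converge at the same rates as those of the oracle $k$NN rule trained on all the data [2, 3]. Later work treats local rules with fixed $k$ [4] and with data-driven $k$ [5].

One motivation given in [1] is privacy, since only predictions leave each location. But every prediction reveals something about the training data, and a deployed classifier makes many of them. It is therefore natural to ask how many predictions can be made at the oracle rate if, taken together, they must be differentially private [6], and what happens beyond that number.

Private voting over subsamples goes back to [7, 8], and private prediction was formalized in [9]. Bassily, Thakkar and Thakurta [10] observed that only close votes need to consume the privacy budget. They also used the fact that a long list of queries can serve as public unlabeled data; see also [11, 12]. Liu et al. [13] obtained faster rates under a Tsybakov condition, and [14, 15] handle very long streams of queries. The accuracy guarantees in these works are for classes of finite VC dimension. They do not cover the setting of [1], where the Bayes rules can have infinite VC dimension and smoothness is measured by the unknown, confidential distribution of the covariates.

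Among nonparametric methods, Private-kNN [16] is a practical private voting rule. Berrett and Butucea [17] found minimax rates under local privacy in $\mathbb R^d$, where a fixed grid is available. Closest to our setting, Györfi, Kroll and Walk [18] gave upper bounds in metric spaces for a locally private version of the prototype rule of [19], assuming that an unlabeled sample has been published. To our knowledge, the dependence of the nonparametric minimax regret on the number of queries has not been studied.

We determine this dependence. Each additional query costs privacy, but it also supplies public information about the covariates. We prove that both effects appear in the minimax rate, which first rises with $T$ and then falls back to the oracle rate. Two objects introduced for other purposes explain the result. Denoising [20], used in [1] to save prediction time, gives the optimal algorithm. The number of denoised subsamples, which plays no role in the theory of [1], sets the number of queries that can be answered. The CIS gives the lower bound, because privacy forces an accurate predictor to be unstable while the margin condition forces it to be stable.

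## 2 Background and key assumptions

Let $(\mathcal X,\rho)$ be a separable metric space, with open balls $B^o(x,r)$. The training set $\mathcal D$ consists of $N\ge2$ independent copies of $(X,Y)\sim P$, where $X\sim\mu$ and $Y\in\{-1,1\}$. Write $f(x)=\mathbb E[Y\mid X=x]$. The Bayes classifier is $g=\operatorname{sgn}f$, with $\operatorname{sgn}0=1$.

### Privacy, regret, and classification instability

A *predictor* is a randomized map from $\mathcal D$ and a list of queries $x_1,\dots,x_T$ to answers $a\in\{-1,1\}^T$. For $\varepsilon,\delta\in(0,1)$, it is *$(\varepsilon,\delta)$-private* if
$$\mathbb P(a\in E\mid\mathcal D)\le e^\varepsilon\,\mathbb P(a\in E\mid\mathcal D')+\delta$$
for every list of queries, every set $E$, and all $\mathcal D,\mathcal D'$ that differ in one observation. The queries are public, and the party computing the answers is trusted.

Accuracy is measured on queries $X_1',\dots,X_T'$ drawn independently from $\mu$. The regret is the average excess risk, and the CIS [3] is the average disagreement between two runs:
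$$\mathrm{Regret}=\frac1T\sum_{j=1}^T\mathbb E\big[|f(X_j')|\,\mathbf 1\{a_j\ne g(X_j')\}\big],\qquad \mathrm{CIS}=\frac1T\sum_{j=1}^T\mathbb P(a_j\ne\tilde a_j).$$
Here $\tilde a$ answers the same queries using an independent training set and independent randomization.

### Key assumptions

Fix $\alpha,\beta>0$. Let $\mathcal P$ be the class of distributions satisfying the $(\alpha,L)$-smoothness condition [1, 2] on the support of $\mu$,
$$|f(x)-f(x')|\le L\,\mu\big(B^o(x,\rho(x,x'))\big)^\alpha\qquad\text{for all }x,x'\in\operatorname{supp}\mu,$$
and the $\beta$-margin condition [21],
$$\mu(|f|\le t)\le C_0t^\beta\qquad\text{for all }t>0.$$

Upper bounds hold in every separable metric space. Lower bounds are stated for the separable infinite-dimensional Hilbert space $\mathbb H$, and assume that $L$ and $C_0$ exceed constants depending only on $\alpha$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha,\beta,L,C_0$.

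### Big Nearest Neighbor classifiers

Put $t_N=N^{-\alpha/(2\alpha+1)}$. The oracle rates are $t_N^{1+\beta}$ for the regret and $t_N^\beta$ for the CIS. The analysis of bigNN in [1] allows the number of subsamples to grow almost to
$$s_N=N^{2\alpha/(2\alpha+1)}.$$
The denoised version relabels $I$ small subsamples using the whole data set. It then takes a majority vote of their $I$ 1-NN predictions.

## 3 Main results

Our first theorem gives the minimax regret for every number of queries.

**Theorem 1.** *Let $\alpha\beta\le1$. Fix $\varepsilon\in(0,1)$ and $k_0\ge1$, and let $\delta=N^{-k_0}$. Define*
$$t_*=\max\Big\{t_N,\ \min\big\{(T/N^2)^{\alpha/(2-\alpha\beta)},\ T^{-\alpha}\big\}\Big\}.$$
*For $\mathcal X=\mathbb H$, all large $N$ and every $T\ge1$,*
$$c\,t_*^{1+\beta}\ \le\ \inf\ \sup_{P\in\mathcal P}\mathrm{Regret}\ \le\ C\,t_*^{1+\beta}(\log N)^C,$$
*where the infimum is over all $(\varepsilon,\delta)$-private predictors, and the constants may also depend on $\varepsilon$ and $k_0$. The upper bound holds in every separable metric space.*

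We have $t_*>t_N$ exactly when
$$\frac{s_N^2}{t_N^\beta}<T<\frac N{s_N}.$$
The left endpoint is the squared limit on the number of subsamples divided by the oracle CIS. The right endpoint is the size of one such subsample. The window exists if and only if $\alpha(4+\beta)<1$. Inside it, the regret rises until $T=N^{2/(3-\alpha\beta)}$, where it is of order $N^{-2\alpha(1+\beta)/(3-\alpha\beta)}$, and then falls.

For example, let $\alpha=1/10$ and $\beta=1$, and ignore logarithms. Regret $N^{-1/6}$ is attainable for up to $N^{5/12}$ queries, and again for $N^{5/6}$ or more. For $N^{20/29}$ queries, no private predictor improves on $N^{-4/29}$.

Our second theorem concerns the CIS, and it is the source of the lower bound above.

**Theorem 2.** *Let $\mathcal X=\mathbb H$, $\alpha<2/3$ and $\alpha\beta<1$. There are constants $c,C$ with the following property. Suppose that $t>0$ satisfies*
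$$Tt^{1/\alpha}\le c,\qquad Tt^\beta\ge C,\qquad \delta Nt^{1/\alpha}\le c.$$
*Then every $(\varepsilon,\delta)$-private predictor with $\sup_{\mathcal P}\mathrm{Regret}\le c\,t^{1+\beta}$ has*
$$\sup_{\mathcal P}\mathrm{CIS}\ \ge\ c\,\frac{T\,t^{2\beta}}{(\varepsilon Nt^{1/\alpha})^2}.$$

In the other direction, two runs can disagree only if one of them disagrees with $g$. The margin condition therefore gives
$$\mathrm{CIS}\le2\big(C_0t^\beta+\mathrm{Regret}/t\big).\tag{1}$$
The two bounds are compatible only if $Tt^\beta\le C(\varepsilon Nt^{1/\alpha})^2$, which produces the rising part of the rate. The assumption $Tt^{1/\alpha}\le c$ says that the queries are too few to reveal the geometry of $\mu$ at the relevant scale. It produces the falling part.

The proof uses the fingerprinting method [22, 23] in its score form [24]. We center each answer at its own mean, so that the variance in that method becomes the CIS. The main work is the construction of the distributions. Smoothness requires the closest neighbors of a query to have almost the same regression value as the query itself, at every scale. We meet this requirement with a multiscale family in which the fine scales add only a constant factor to the influence of an observation.

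## 4 Private pre-training by denoising

At a query with $|f(x)|\approx t$, a raw 1-NN vote is correct with probability only $1/2+O(t)$. Denoised votes are nearly unanimous there, so their majority tolerates much more noise. However, ordinary denoising creates a privacy problem of its own. In a general metric space, one observation can be a near neighbor of very many points and influence all their new labels. Voronoi cells, as in [18, 19], limit this influence but can have very small mass. We use a Vitali-type selection to obtain cells that are both disjoint and large.

**Definition 1.** Let $m>\ell$ be positive integers. Split an unlabeled subsample of size $2m$ into *prototypes* $Z_1,\dots,Z_m$ and *witnesses* $W_1,\dots,W_m$. Let $B_i$ be the closed ball about $Z_i$ whose radius is the distance to its $\ell$th nearest other prototype. For $i=1,\dots,m$, proceed as follows.

- If $B_i$ contains a witness lying in a previously created cell, assign the first such cell to $Z_i$.
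- Otherwise, create the cell $A_i$, equal to $B_i$ minus all earlier cells, and assign it to $Z_i$.

Let $A(x)$ be the cell assigned to the nearest prototype of $x$, with ties broken by index.

The cells are disjoint, and $A(x)$ need not contain $x$.

For a target accuracy $t\in(0,1]$ and a sufficiently large constant $K$, set
$$\ell=\lceil K\log(N/\delta)\rceil,\qquad m=\lceil2\ell t^{-1/\alpha}\rceil,\qquad K_1=1+4\cdot2^\alpha L.$$

**Definition 2.** Let $\mathcal D_0$ consist of the first $\lceil N/2\rceil$ observations. Given $I$ unlabeled subsamples of size $2m$, form the cells of each. Each subsample defines a denoised 1-NN rule
$$g^\sharp(x)=\operatorname{sgn}\Big(\sum_{(X,Y)\in\mathcal D_0}Y\,\mathbf 1\{X\in A(x)\}+\xi_{A(x)}\Big).$$
The noise variables $\xi$ are independent $\mathcal N(0,\sigma^2)$, drawn once for each cell, with $\sigma=4\sqrt{I\ell}/\varepsilon$. The *private denoised bigNN predictor* has two versions.

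**(a) Private subsamples.** Take $I=\lfloor N/(4m)\rfloor$ disjoint subsamples of the covariates outside $\mathcal D_0$. Let $V(x)$ be the sum of their $I$ votes, and set
$$\tau=\lceil6C_0T(K_1t)^\beta\rceil+2\ell,\qquad\lambda=\frac{\varepsilon}{18\sqrt{\tau\ell}}.$$
For query $x_j$, draw $o_j\in\{-1,0,1\}$ with probability proportional to $\exp(\lambda o_jV(x_j))$, and answer $\operatorname{sgn}o_j$. After the $\tau$th zero, answer $1$ to all remaining queries.

**(b) Public subsamples.** Take $I=2$, with the first $2m$ queries as one subsample and the next $2m$ as the other. Answer the first $2m$ queries with the second rule, and all remaining queries with the first.

**Theorem 3.** *Suppose that $\varepsilon^2Nt^{2+1/\alpha}\ge\ell$ and that one of the following holds:*
$$\text{(a)}\quad\varepsilon^2N^2t^{2/\alpha}\ge\ell^5(Tt^\beta+\ell),\qquad\qquad\text{(b)}\quad Tt^{1/\alpha}\ge12\ell.$$
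*Then the corresponding version of the predictor is $(\varepsilon,\delta)$-private, and for every $P\in\mathcal P$,*
$$\mathrm{Regret}\le Ct^{1+\beta},\qquad\mathrm{CIS}\le Ct^\beta.$$

Version (a) answers each query on arrival. Its aggregation rule follows the principle of paying only for close votes [10, 23, 25], and we include a short proof for the form used here. Unlike the denoising results in [1, 20], Theorem 3 needs no assumption on VC dimension or intrinsic dimension.

The same cells improve the metric-space bound under local privacy. With a published unlabeled sample, they give regret $O\big((\log N/(\varepsilon^2N))^{\alpha(1+\beta)/(2+2\alpha)}\big)$; see the end of the supplement. This is the Euclidean minimax exponent of [17]. The exponent obtained in [18] with Voronoi cells is $\alpha(1+\beta)/(2+2\alpha+2\alpha\beta)$.

## 5 Conclusion

Under the assumptions of the bigNN theory, privacy changes the exponent of the regret only for an intermediate number of queries, and only when $\alpha(4+\beta)<1$. A denoised vote is optimal throughout, and classification instability explains why no other method does better.

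Our bounds leave a logarithmic gap, and we do not claim that they match in all regimes where $\varepsilon\to0$. The tuning uses the parameters of the class. The lower bound uses distributions of unbounded dimension, as the assumptions permit, and the rate in a fixed $\mathbb R^d$ is a separate question.

## References

[1] X. Qiao, J. Duan, G. Cheng. Rates of convergence for large-scale nearest neighbor classification. NeurIPS, 2019.

[2] K. Chaudhuri, S. Dasgupta. Rates of convergence for nearest neighbor classification. NIPS, 2014.

[3] W. Sun, X. Qiao, G. Cheng. Stabilized nearest neighbor classifier and its statistical properties. JASA, 2016.

[4] J. J. Ryu, Y.-H. Kim. Minimax optimal algorithms with fixed-$k$-nearest neighbors. arXiv:2202.02464.

[5] R. Liu, G. Xu, Z. Shang. Distributed adaptive nearest neighbor classifier: algorithm and theory. arXiv:2105.09788.

[6] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

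[7] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[8] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.

[9] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.

[10] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS, 2018.

[11] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. arXiv:1910.11519.

[12] A. Nandi, R. Bassily. Privately answering classification queries in the agnostic PAC model. arXiv:1907.13553.

[13] C. Liu, Y. Zhu, K. Chaudhuri, Y.-X. Wang. Revisiting model-agnostic private learning: faster rates and active learning. JMLR, 2021.

[14] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS, 2023.

[15] C. Yan. Private prediction via shrinkage. arXiv:2602.05219.

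[16] Y. Zhu, X. Yu, M. Chandraker, Y.-X. Wang. Private-kNN: practical differential privacy for computer vision. CVPR, 2020.

[17] T. Berrett, C. Butucea. Classification under local differential privacy. arXiv:1912.04629.

[18] L. Györfi, M. Kroll, H. Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184.

[19] L. Györfi, R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. JMLR, 2021.

[20] L. Xue, S. Kpotufe. Achieving the time of 1-NN, but the accuracy of $k$-NN. AISTATS, 2018.

[21] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. Ann. Statist., 2007.

[22] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[23] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA, 2017.

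[24] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[25] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044.

---

# Supplement

## S.I Notations and preliminary results

Write $d=1/\alpha$. The first two lemmas are used for the upper bound.

**Lemma S.1.** *Apply Definition 1 to $2m$ independent draws from $\mu$, and fix $x\in\operatorname{supp}\mu$. Under $(\alpha,L)$-smoothness, with probability at least $1-Cme^{-c\ell}$,*
$$\mu(A(x))\ge\frac{\ell}{30m},\qquad |f(y)-f(x)|\le4L\Big(\frac{4\ell}m\Big)^\alpha\quad\text{for all }y\in A(x)\cap\operatorname{supp}\mu.$$

**Lemma S.2.** *Let $\tau\ge2\ell$ be an integer and $\lambda=\varepsilon/(18\sqrt{\tau\ell})$. Given numbers $V_1,\dots,V_T$, draw independent $o_j\in\{-1,0,1\}$ with probabilities proportional to $e^{\lambda o_jV_j}$, and stop at the $\tau$th zero. If $|V_j-V_j'|\le2$ for all $j$, then the laws $Q,Q'$ of the two stopped sequences satisfy $Q(E)\le e^\varepsilon Q'(E)+e^{-\ell}$ for every event $E$.*

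For the lower bounds we use a standard embedding. Let $\Delta$ be any symmetric matrix with zero diagonal, indexed by a finite set. For small $\zeta>0$, the matrix $\mathrm{Id}-\zeta\Delta/2$ is positive definite. It is therefore the Gram matrix of distinct points of $\mathbb H$ with
$$\rho(x,x')^2=2+\zeta\Delta(x,x')\qquad(x\ne x').$$
For $x\ne x'$, the points of this set in $B^o(x,\rho(x,x'))$ are $x$ and all $y$ with $\Delta(x,y)<\Delta(x,x')$. Thus it suffices to specify $\Delta$.

**The family for Theorem 2.** Here $d>3/2$ and $\beta<d$. Let $t\le1/2$ be a power of two, let $\omega=t^\beta/2$, and let $J$ be a large integer. Choose a power of two $r_0\le1/2$ with $r_0^d\le\omega/J$.

A *resolution* is a power of two $r\in[r_0,1/2]$. A *class* is a pair $(r,v)$ in which $v$ is an integer multiple of the resolution $r$ and $2r\le|v|\le1$. The space has two kinds of points:

- *targets* $e_1,\dots,e_J$;
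- *anchors* $(r,v,b)$, where $(r,v)$ is a class and $b\in\{0,1\}^J$.

For distinct points, set
$$\Delta\big((r,v,b),(r',v',b')\big)=|v-v'|,\qquad\Delta(e_i,e_j)=6,$$
$$\Delta\big(e_j,(r,v,b)\big)=\begin{cases}3+r,&b_j=1,\\4+|v|,&b_j=0.\end{cases}$$

For $\theta\in[-t,t]^J$, define $P_\theta$ as follows. Each target has mass $\omega/J$. The remaining mass is divided among the classes in proportion to $r^d$. There are at most $2/r$ classes at resolution $r$, and $d>1$, so each class has mass between $cr^d$ and $Cr^d$, with constants depending only on $\alpha$. Given the class, the bits are independent, with
$$\mathbb P(b_j=1)=\varphi\Big(\frac{\theta_j-v}r\Big),\qquad\varphi(y)=\cos^2(\pi y/2)\,\mathbf 1\{|y|<1\}.$$
The regression function is $f(e_j)=\theta_j$ and $f(r,v,b)=v$. The function $\varphi$ is continuously differentiable and satisfies
$$\sum_{i\in\mathbb Z}\varphi(y-i)=1,\qquad(\varphi')^2=\pi^2\varphi(1-\varphi).\tag{S.1}$$

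**Lemma S.3.** *Every $P_\theta$ is $(\alpha,L)$-smooth. For every $u>0$, the anchors with $|v|\le u$ have total mass at most $Cu^d$, where $C$ depends only on $\alpha$.*

Let $u_0\le t/2$ be a power of two for which $Nu_0^d$ is below a sufficiently small constant. Draw $\theta_1,\dots,\theta_J$ independently from the density
$$\nu(y)\propto|y|^{\beta-1}\,\mathbf 1\{u_0\le|y|\le t\}.$$
Below, $o(1)$ refers to $J\to\infty$ with $N,T,t,u_0$ fixed.

If $|v|\ge2t$, then $|\theta_j-v|\ge|v|/2\ge r$ for all $j$, so $b=0$ almost surely. Call the anchors $(r,v,0)$ with $|v|\ge2t$ *inert*. A list of queries is *good* if it consists of inert anchors and distinct targets, and contains at least $T\omega/2$ targets. The probability of each good list does not depend on $\theta$. Conditioning on such a list therefore leaves the joint law of $(\theta,\mathcal D)$ unchanged.

Fix a good list. Let $\mathcal Q$ be the set of indices of its targets, let $q=|\mathcal Q|$, and write $a_j$ for the answer to $e_j$. Define
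$$\bar a_j(\theta)=\mathbb E_\theta a_j,\qquad G(y)=\frac1q\sum_{j\in\mathcal Q}\mathbb E[\bar a_j(\theta)\mid\theta_j=y],\qquad\Gamma=\mathbb E\sum_{j\in\mathcal Q}\big(a_j-\bar a_j(\theta)\big)^2.$$
Let $\operatorname{osc}G$ be the maximum minus the minimum of $G$ on the support of $\nu$.

**Lemma S.4.** *For an $(\varepsilon,\delta)$-private predictor, uniformly over good lists,*
$$\operatorname{osc}G\le CNt^d\Big(\frac{\varepsilon\sqrt\Gamma}q+\delta\Big)+\frac14+o(1).$$

## S.II Proof for Lemma S.1

Condition on $Z_i$. Let $F$ be the distribution function of $\rho(Z_i,X)$, and let $R_i$ be the radius of $B_i$. By the quantile transform we may arrange that $F(R_i-)\le U\le F(R_i)$, where $U$ is the $\ell$th smallest of $m-1$ independent uniform variables. Chernoff bounds and a union bound show that, with probability at least $1-Cme^{-c\ell}$, all of the following hold:

1. For every $i$, $\mu(B^o(Z_i,R_i))\le4\ell/m$ and $\mu(B_i)\ge\ell/(2m)$.
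2. Every $B_i$ contains at least $k=\lceil\ell/4\rceil$ witnesses.
3. The open ball about $x$ that reaches its nearest prototype has mass at most $4\ell/m$.

Let $Z_i$ be the nearest prototype of $x$, let $A(x)=A_h$, and let $y\in A_h\cap\operatorname{supp}\mu$. If $h\ne i$, some witness $W$ lies in $B_i\cap B_h$. By smoothness, each step of the chain $x,Z_i,W,Z_h,y$ changes $f$ by at most $L(4\ell/m)^\alpha$. If $h=i$, use the chain $x,Z_i,y$. This proves the second assertion.

If $A_i$ is created, none of the witnesses in $B_i$ lies in an earlier cell. By item 2, $A_i$ then contains at least $k$ witnesses. It remains to show that such a cell is unlikely to have small mass.

Fix the prototypes, an index $i$, and a set $S$ of $k$ witness indices. Run steps $1,\dots,i-1$ without the witnesses indexed by $S$, and let $A_i^S$ be $B_i$ minus the resulting cells. This set is independent of the deleted witnesses.

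Suppose that the full run creates $A_i$ and that $A_i$ contains all the witnesses indexed by $S$. These witnesses lie in no earlier cell, so they affected no earlier decision, and hence $A_i=A_i^S$. The probability that this happens and $\mu(A_i)\le z$ is therefore at most $z^k$. Take $z=k/(e^2m)\ge\ell/(30m)$. A union bound over $i$ and $S$ gives probability at most $m\binom mkz^k\le me^{-k}$. ∎

## S.III Proof for Lemma S.2

Put $k=2\ell/\varepsilon\ge1$ and $\kappa=\ell/\tau\le1/2$, so that $k\lambda=\sqrt\kappa/9$. The function $\psi(u)=\log(1+2\cosh u)$ satisfies
$$|\psi'|\le1,\qquad\psi''(u)=\frac{4+2\cosh u}{(1+2\cosh u)^2}\le2e^{-\psi(u)}.$$

Consider one draw, with $u=\lambda V_j$ and $h=\lambda(V_j-V_j')$. Its log likelihood ratio is $\Lambda_j=ho_j-\psi(u)+\psi(u-h)$. Under $Q$, the draw is zero with probability $p_0=e^{-\psi(u)}$.

Since $2k|h|\le4\sqrt\kappa/9\le1/3$, we have $\psi''\le3p_0$ within distance $2k|h|$ of $u$. In the following expression the linear Taylor terms cancel, so
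$$\begin{aligned}\log\mathbb Ee^{2k\Lambda_j}&=\psi(u+2kh)-\psi(u)+2k\{\psi(u-h)-\psi(u)\}\\&\le\tfrac12(4k^2+2k)h^2\cdot3p_0\le36k^2\lambda^2p_0\le\kappa p_0.\end{aligned}$$
Also,
$$\log\mathbb Ee^{-2\kappa\mathbf 1\{o_j=0\}}\le-p_0(1-e^{-2\kappa})\le-\kappa p_0.$$
By Cauchy–Schwarz, $\mathbb E\exp(k\Lambda_j-\kappa\mathbf 1\{o_j=0\})\le1$.

The running products of these exponentials thus form a supermartingale. The stopped sequence has at most $\tau$ zeros, so its total log likelihood ratio $\Lambda$ satisfies $\mathbb Ee^{k\Lambda}\le e^{\kappa\tau}=e^\ell$. Markov's inequality gives $Q(\Lambda>\varepsilon)\le e^{\ell-k\varepsilon}=e^{-\ell}$, which implies the claim. ∎

## S.IV Proof for Lemma S.3

The anchors with $|v|\le u$ have mass at most $C\sum_{r\le u/2}(u/r)r^d\le Cu^d$. For smoothness we use two facts.

*(i) If $|y|\le1$ and $4r_0\le z\le2$, the anchors with $|v-y|<z$ have mass at least $cz^d$.* To see this, take the resolution $r\in(z/8,z/4]$. Some class at this resolution has $|v-y|\le2r<z$.

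*(ii) If $r$ is a resolution and $|\theta_j|\ge2r$, the anchors with resolution $r$ and $b_j=1$ have mass at least $cr^d$.* Indeed, every multiple $v$ of $r$ with $|v-\theta_j|<r$ defines a class, so the first identity in (S.1) applies.

Let $x\ne x'$ be in the support, and write $B=B^o(x,\rho(x,x'))$. We show that $\mu(B)\ge c|f(x)-f(x')|^d$, with $c$ depending only on $\alpha$.

If $x'$ is a target, then $B$ contains all anchors and has mass at least $1/2$.

Suppose that both points are anchors, with values $v,v'$ and $z=|v-v'|>0$. If $z\ge4r_0$, apply (i). Otherwise, $B$ contains the class $(r_0,v)$, whose mass is at least $cz^d$.

Finally, let $x=e_j$ and $x'=(r,v,b)$. The ball contains $e_j$, so $\mu(B)\ge r_0^d$. There are two cases.

- If $b_j=1$, then $|\theta_j-v|<r$ because $x'$ is in the support, and hence $|\theta_j|>r$. When $r=r_0$, the mass of $e_j$ suffices. Otherwise, (ii) at resolution $r/2$ gives $\mu(B)\ge cr^d$.
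- If $b_j=0$, then $B$ contains every anchor whose $j$th bit is $1$ and every anchor with value $|v'|<|v|$. Fact (ii) gives $\mu(B)\ge c|\theta_j|^d$, and fact (i) with $y=0$ gives $\mu(B)\ge c|v|^d$. When $|\theta_j|<2r_0$ or $|v|<4r_0$, the corresponding bound follows from the mass of $e_j$ instead. Since $|\theta_j-v|\le2\max\{|\theta_j|,|v|\}$, this finishes the proof. ∎

## S.V Proof for Lemma S.4

The sample space is finite and $\varphi$ is continuously differentiable, so $\bar a_j$ and $G$ are continuously differentiable. Let $O_1,\dots,O_N$ be the labeled observations, and define the scores
$$S_j(o)=\partial_{\theta_j}\log P_\theta(o).$$
Almost surely no $\theta_j$ is a multiple of $r_0$. The support of $P_\theta$ is then locally constant in $\theta$, and the scores have mean zero.

Fix a power of two $u\in[u_0,t/2]$. Let $H=\{y:u\le|y|\le2u\}$ and $w(y)=\operatorname{sgn}(G'(y))\mathbf 1_H(y)$, and put
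$$F(a,o)=\sum_{j\in\mathcal Q}w(\theta_j)\big(a_j-\bar a_j(\theta)\big)S_j(o).$$
Differentiating the likelihood gives
$$q\int_H|G'|\,\nu=\mathbb E\sum_{j\in\mathcal Q}w(\theta_j)\,\partial_{\theta_j}\bar a_j(\theta)=\sum_{i=1}^N\mathbb EF(a,O_i).\tag{S.2}$$

**Using privacy.** Let $a'$ be the output when $O_i$ is replaced by an independent copy. Given $\theta$, it has the same law as $a$ and is independent of $O_i$. In particular, $\mathbb EF(a',O_i)=0$.

Given the two data sets, the output probabilities $p,p'$ satisfy
$$|p-p'|\le(e^\varepsilon-1)p'+(p-e^\varepsilon p')_++(e^{-\varepsilon}p'-p)_+.$$
By privacy, each of the last two terms sums to at most $\delta$ over all outputs. Since $e^\varepsilon-1\le2\varepsilon$ and $|a_j-\bar a_j|\le2$,
$$\mathbb EF(a,O_i)\le2\varepsilon\,\mathbb E|F(a',O_i)|+4\delta\,\mathbb E\sum_{j\in\mathcal Q}|w(\theta_j)S_j(O_i)|.\tag{S.3}$$

**Summing over resolutions.** The event that $O_i$ is a target contributes $O(T/J)=o(1)$ to the right side of (S.3), since the score of a target's label is at most $2$ in absolute value.

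Now condition on $\theta$, on $a'$, and on $O_i$ belonging to the class $(r,v)$. The scores are then independent and centered. By (S.1), $S_j$ has variance $\pi^2/r^2$ if $|\theta_j-v|<r$, and it vanishes otherwise. The contribution of this class to $\mathbb E[|F(a',O_i)|\mid\theta,a']$ is therefore at most
$$Cr^{d-1}\Big(\sum_{j\in\mathcal Q:\ \theta_j\in H,\ |\theta_j-v|<r}(a_j'-\bar a_j)^2\Big)^{1/2}.$$

The sum is empty unless $r<2u$ and $|v|<4u$. Thus at most $8u/r$ classes contribute at resolution $r$, and each $j$ appears in at most two of them. Apply Cauchy–Schwarz over these classes, and then Jensen's inequality:
$$\mathbb E|F(a',O_i)|\le C\sqrt\Gamma\sum_{r<2u}r^{d-1}\sqrt{u/r}+o(1)\le Cu^{d-1}\sqrt\Gamma+o(1).$$
The last step uses $d>3/2$. In the same way, the second expectation in (S.3) is at most
$$Cq\sum_{r<2u}r^{d-1}+o(1)\le Cqu^{d-1}+o(1).$$

On $H$ we have $\nu\ge cu^{\beta-1}t^{-\beta}$. Hence (S.2) and (S.3) give
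$$\int_H|G'|\le CNt^\beta u^{d-\beta}\Big(\frac{\varepsilon\sqrt\Gamma}q+\delta\Big)+o(1).$$
Since $d>\beta$, the sum over $u$ is at most $CNt^d(\varepsilon\sqrt\Gamma/q+\delta)+o(1)$.

**Crossing zero.** Changing $\theta_j$ from $u_0$ to $-u_0$ affects only the label of $e_j$ and the anchors with $|v|<2u_0$. By Lemma S.3 and the choice of $u_0$,
$$|G(u_0)-G(-u_0)|\le2N(Cu_0^d+1/J)\le\tfrac14+o(1).$$
Adding this to the bound on $\int|G'|$ proves the lemma. ∎

## S.VI Proof for Theorem 1

We deduce the theorem from Theorems 2 and 3, which are proved in the next two sections.

**Upper bound.** Take $t=t_*(\log N)^{K'}$ with $K'$ a large constant. We may assume $t\le1$, since the regret never exceeds $1$. Here $\ell=O(\log N)$, so $t_*\ge t_N$ gives the first condition of Theorem 3.

If $t_*\ge T^{-\alpha}$, condition (b) holds. Otherwise $t_*\ge(T/N^2)^{1/(2d-\beta)}$, and so
$$N^2t^{2d}\ge Tt^\beta(\log N)^{K'(2d-\beta)}.$$
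We also have $N^2t^{2d}\ge s_N^2$. Together these give condition (a) for large $N$.

**Lower bound when $t_*>t_N$.** In this case $\alpha(4+\beta)<1$, so Theorem 2 is available. The definition of $t_*$ gives
$$Tt_*^d\le1,\qquad Tt_*^\beta\ge(Nt_*^d)^2\ge s_N^2.$$
Take $t=c_1t_*$ for a small constant $c_1$. Since $\delta\le1/N$, the three conditions of Theorem 2 hold for large $N$.

If a private predictor had worst-case regret at most $ct^{1+\beta}$, Theorem 2 and (1) would imply $Tt^\beta\le C(Nt^d)^2$, with $C$ independent of $c_1$. But
$$\frac{Tt^\beta}{(Nt^d)^2}\ge c_1^{\beta-2d},$$
which exceeds $C$ when $c_1$ is small.

**Lower bound when $t_*=t_N$.** This is the usual non-private argument [21], which we include to cover all $\alpha$. Put $t=c_1t_N$, and choose $k$ with $2^{-k}\in[t^\beta,2t^\beta)$. Divide the mass $2^{-k}$ equally among targets of individual mass in $[t^d,2t^d]$, and give them independent random values $f=\pm t$. Add points $z_1,\dots,z_k$, where $z_i$ has mass $2^{-i}$ and $f(z_i)=2^{-i\alpha}$. Set $\Delta=0$ between targets, and $\Delta(z_i,y)=1/i$ when $y$ is a target or $y=z_{i'}$ with $i'>i$.

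For such a pair $(z_i,y)$, the open ball about either point that reaches the other has mass at least $2^{-i}$, while the values of $f$ differ by at most $2\cdot2^{-i\alpha}$. For two targets, the mass of the center suffices. So smoothness holds with $L=2$. The margin condition holds because $\mu(|f|\le u)$ is zero for $u<t$, and is at most $2t^\beta+2u^d\le4u^\beta$ for $t\le u\le1$.

The law of the queries does not depend on the signs. Changing one sign changes the law of $\mathcal D$ by a squared Hellinger distance of at most $CNt^{d+2}=Cc_1^{d+2}$. For small $c_1$, every answer at a target is therefore wrong with average probability at least $1/4$. The worst-case regret is at least $t^{1+\beta}/4$. ∎

## S.VII Proof for Theorem 2

After adjusting the constants, we may assume that $t\le1/2$ is a power of two. We use the family of Section S.I.

The prior satisfies $\mathbb P(|\theta_j|\le u)\le(u/t)^\beta$, and $|\theta_j|\ge u_0$ always. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ the targets with $|\theta_j|\le u$ have total mass at most $u^\beta$, simultaneously for all $u$. Together with Lemma S.3, this shows that $P_\theta\in\mathcal P$ with probability $1-o(1)$. The prior averages of the regret and the CIS thus exceed their suprema over $\mathcal P$ by at most $o(1)$.

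By Lemma S.3, a union bound and a Chernoff bound, the list of queries is good with probability at least
$$1-CTt^d-T^2/J-e^{-T\omega/8}.$$
This is at least $1/2$ for large $J$, by the assumptions on $t$.

Consider a good list with $\operatorname{osc}G\le1$. Pairing $y$ with $-y$ shows that the conditional average regret is at least
$$\frac qT\int|y|\,\frac{1-\operatorname{sgn}(y)G(y)}2\,\nu(y)\,dy\ \ge\ \frac q{4T}\int|y|\,\nu(y)\,dy\ \ge\ c_2t^{1+\beta},$$
where $c_2=\beta/(16(\beta+1))$.

Suppose that the worst-case regret is at most $c_2t^{1+\beta}/8$. Then such lists have probability at most $1/8+o(1)$. For large $J$, good lists with $\operatorname{osc}G>1$ must therefore have probability at least $1/4$. On each of them, Lemma S.4 and the assumption $\delta Nt^d\le c$ give
$$\Gamma\ge\frac{c\,q^2}{(\varepsilon Nt^d)^2}\ge\frac{c\,T^2t^{2\beta}}{(\varepsilon Nt^d)^2}.$$

The variance of a $\{-1,1\}$-valued variable is twice the probability that two independent copies disagree. Consequently,
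$$2T\Big(\sup_{\mathcal P}\mathrm{CIS}+o(1)\Big)\ge\mathbb E\big[\Gamma\,\mathbf 1\{\text{the list is good}\}\big]\ge\frac{c\,T^2t^{2\beta}}{(\varepsilon Nt^d)^2}.$$
Letting $J\to\infty$ completes the proof. ∎

## S.VIII Proof for Theorem 3

Write $p=t^d$, so that $p/3\le\ell/m\le p/2$. The first assumption gives $Np\ge\ell$, $m\le3N$ and $t\ge N^{-1/2}$.

In version (a), we have $Np\ge\ell^3\ge12\ell$ for large $K$, and hence
$$\frac{Np}{24\ell}\le I\le\frac{Np}{8\ell}.$$
In version (b), we have $T\ge4m$. Both versions are therefore well defined, and in both $\sigma^2\le32Np/\varepsilon^2$.

**Privacy.** First replace an observation in $\mathcal D_0$. The cells do not change, and the cells of each subsample are disjoint. The vector of all cell sums therefore changes by at most $2\sqrt I$ in Euclidean norm.

The Gaussian mechanism [6, Theorem A.1] is $(\varepsilon,\delta)$-private when its standard deviation exceeds this sensitivity times $\sqrt{2\log(1.25/\delta)}/\varepsilon$. Our choice of $\sigma$ meets this requirement. The answers depend on $\mathcal D_0$ only through the noisy sums, so they inherit the guarantee.

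Next replace an observation outside $\mathcal D_0$. Version (b) does not use it. For version (a), index the Gaussian variables by subsample and prototype, and condition on them. At most one of the $I$ rules changes, so $V(x)$ changes by at most $2$ at every $x$. Lemma S.2 applies, and $e^{-\ell}\le\delta$.

**Accuracy of one vote.** The constants in this step and the next do not depend on $K$. Fix $x\in\operatorname{supp}\mu$ with $|f(x)|\ge K_1t$. On the event of Lemma S.1, we have $\mu(A(x))\ge p/90$ and $g(x)f(y)\ge t$ for $\mu$-almost every $y\in A(x)$.

The cells are independent of $\mathcal D_0$. Each summand $g(x)Y\mathbf 1\{X\in A(x)\}$ has mean at least $t\mu(A(x))$ and variance at most $\mu(A(x))$. By Bernstein's inequality, their sum exceeds $Npt/360$ except with probability $e^{-cNpt^2}\le e^{-c\ell}$. The Gaussian noise exceeds this level in absolute value with probability at most
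$$2e^{-c(Npt)^2/\sigma^2}\le2e^{-c\varepsilon^2Npt^2}\le2e^{-c\ell}.$$
It follows that
$$\mathbb P\big(g^\sharp(x)\ne g(x)\big)\le CNe^{-c\ell}.\tag{S.4}$$
In version (b), each query is independent of the subsample used to answer it, so (S.4) applies directly.

**Accuracy of the aggregate.** In version (a), imagine drawing every $o_j$, even after the procedure has stopped. Condition (a) gives
$$\lambda I\ge\frac{c\,\varepsilon Np}{\ell^{3/2}\sqrt{Tt^\beta+\ell}}\ge c\ell.$$
When all $I$ votes are correct, $o_j\ne g(X_j')$ has probability at most $2e^{-\lambda I}$. By (S.4) and a union bound, with probability at least $1-CTN^2e^{-c\ell}$, every query with $|f(X_j')|\ge K_1t$ has $o_j=g(X_j')$.

The number of remaining queries is binomial with mean at most $\tau/6$. It is smaller than $\tau$ except with probability $2^{-\tau}\le e^{-\ell}$. When both events hold, fewer than $\tau$ zeros occur and the procedure never stops. Finally, condition (a) implies $T\le N^2t^{-\beta}\le N^{2+\beta/2}$, so the factor $T$ in the union bound is polynomial in $N$.

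**Conclusion.** In either version, a sufficiently large $K$ gives, for every $j$,
$$\mathbb P\big(a_j\ne g(X_j'),\ |f(X_j')|\ge K_1t\big)\le CN^{-(1+\beta)}\le Ct^{1+\beta}.$$
The margin condition now yields
$$\mathrm{Regret}\le C_0(K_1t)^{1+\beta}+Ct^{1+\beta},\qquad\mathrm{CIS}\le2C_0(K_1t)^\beta+Ct^{1+\beta}.\qquad∎$$

**The locally private variant.** Form the cells from $2m$ published unlabeled points, with $\ell=\lceil K\log N\rceil$. As in [17, 18], each individual reports $Y\mathbf 1\{X\in A\}$ for every cell $A$, adding independent Laplace noise of scale $2/\varepsilon$. The cells are disjoint, so this report is $\varepsilon$-locally private.

By Bernstein's inequality, the total noise in a cell exceeds $Npt/360$ in absolute value with probability at most $2e^{-c\varepsilon^2Np^2t^2}$. Thus (S.4) holds when $t\le1$ solves $\varepsilon^2Nt^{2+2/\alpha}=\ell$, and the regret is at most $Ct^{1+\beta}$. If the solution exceeds $1$, this bound is trivial. This gives the rate stated in Section 4.
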